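\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,palatino,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cspneg}[1]{\ensuremath{\operatorname{CSP}(\overline{#1})}}
\newcommand{\var}{\operatorname{var}}

\title{A Dichotomy for 3-Variable Forbidden CSP Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some of the best-known tractable classes of the binary CSP come from excluding
one subproblem on three variables. We classify all such subproblems, and more
generally all subproblems in which at most three variables take part in
incompatibilities. For each fixed bound $d\ge3$ on domain size, excluding one
of them gives a problem that is either in P or NP-complete. Our algorithms need
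the bound $d$ in only two cases, up to variables without incompatibilities.
One ingredient applies to all forbidden patterns and to unbounded domains: a
variable with at most three values and no incompatibility can be deleted from a
pattern without affecting tractability. In particular, an instance of size $n$
with no $r$ mutually compatible triples of values can be solved in time
$n^{O(r)}$, which is optimal under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

The binary constraint satisfaction problem (CSP) asks whether values can be
given to a set of variables so that every two chosen values are compatible.
It is NP-complete, and one way to obtain tractable classes is to exclude a small
configuration from the instances. The broken-triangle property~\cite{btp} and
the joint-winner property~\cite{jwp} both arose from configurations on three
variables.

Cooper and Escamocher~\cite{ce} set the goal of finding all tractable classes
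of this kind, and began with patterns on two constraints. Other work treats
patterns without compatibility edges~\cite{cccms}, triangles with one value per
variable~\cite{triangles}, and monotone patterns solved by singleton arc
consistency~\cite{sac}. These results do not cover subproblems on three
variables, where all three constraints are specified and distinct values must
remain distinct.

Theorem~\ref{thm:main} classifies these subproblems. It also allows any number
of further variables that have no incompatibilities. The tractable cases come
from four maximal subproblems. Two give known classes. The other two give
classes which contain the joint-winner class for crisp constraints and which
are, to our knowledge, new. For the last of the four, our algorithm is
polynomial only when domain size is bounded. All the other algorithms work with
unbounded domains.

Variables without incompatibilities are removed by a general reduction,
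Theorem~\ref{thm:elim}. Its simplest case already includes the instances with
three values per variable in which every constraint is non-trivial. Feder and
Hell~\cite{fh} solved those in quasi-polynomial time; see also~\cite{fhks,als}.
Cygan et al.~\cite{cppw} gave a polynomial algorithm for the special case of
3-compatible colouring. We take from~\cite{fh} the idea of branching on values
that destroy a constant fraction of the instance and passing the other values
to 2SAT. That idea alone covers all solutions by 2SAT instances, and such covers
cannot always have polynomial size~\cite{blt,goos}. We branch instead along one
refutation of the 2SAT instance.

We now fix terminology. As in~\cite{ce}, an assignment of a value to a variable
is called a \emph{point}.

\begin{definition}
An \emph{instance} has a finite set of variables, each with a finite domain of
points. Any two points of different variables are either \emph{compatible}
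($a\sim b$) or form a \emph{conflict} ($a\not\sim b$). A set of points is
\emph{consistent} if they belong to distinct variables and are pairwise
compatible. A \emph{solution} is a consistent set that meets every variable.
A \emph{sub-instance} is obtained by deleting variables and points.
\end{definition}

We write $\var(a)$ for the variable of a point $a$, and $t(x)$ for the point
of a consistent set $t$ at the variable $x$. A set \emph{covers} the variables
that it meets and \emph{avoids} the others. The number of points of the input
is $n$.

\begin{definition}
A \emph{pattern} is like an instance with non-empty domains, except that the
compatibility of a pair may be undefined and that some pairs of points of a
variable may be declared distinct. It \emph{occurs} in an instance if it has a
map into the instance which is injective on variables, sends each domain into
the corresponding domain, and preserves all stated compatibilities, conflicts
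and disequalities. A \emph{subproblem} is a pattern in which all compatibilities
are defined and all points are declared distinct.
\end{definition}

Thus a subproblem occurs in $I$ exactly when it is isomorphic to a sub-instance
of $I$. Declared disequalities are the ``associated structure'' of~\cite{ce}.

\medskip\noindent\textbf{Notation:} $\cspneg{P}$ is the class of instances in
which $P$ does not occur. It is closed under taking sub-instances. We call $P$
\emph{tractable} if $\cspneg{P}$ can be solved in polynomial time, and
\emph{intractable} if it is NP-complete. A variable is \emph{free} if none of
its points lies in a conflict. The \emph{core} of a subproblem is what remains
when its free variables are deleted.

\section{Operations on CSP instances}

For a consistent set $\sigma$, the sub-instance $I|\sigma$ is obtained by
deleting the variables covered by $\sigma$ and all points in conflict with a
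point of $\sigma$. Its solutions correspond to the solutions of $I$ that contain
$\sigma$.

Let $t$ and $w$ be consistent sets on the same variables. The digraph $D(t,w)$
has an arc $x\to y$ whenever $t(x)\not\sim w(y)$. A set $Z$ of variables is
\emph{closed} if no arc leaves it. In that case, taking $t$ on $Z$ and $w$
elsewhere gives a consistent set. We call this operation \emph{switching} $Z$.

\begin{definition}
Let $s$ be a solution of an instance $J$. Points outside $s$ are \emph{new}.
A point $p$ \emph{kicks} a variable $y\ne\var(p)$ if $p\not\sim s(y)$, and
$K(p)$ is the set of variables that it kicks. A \emph{flip} is a consistent set
$T$ of new points which covers $K(p)$ for every $p\in T$.
\end{definition}

Write $s[T]$ for $s$ overwritten by $T$. The solutions of $J$ are exactly the
sets $s[T]$ where $T$ is a flip. The \emph{repair problem} is to find, given
$J$, $s$ and a new point $p_0$, a flip containing $p_0$ if one exists.

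\begin{lemma}\label{lem:repair}
In a class closed under sub-instances, the CSP reduces in polynomial time to
the repair problem.
\end{lemma}

\begin{proof}
Suppose that we have a solution on the variables $x_1,\dots,x_i$. For each
point $c$ of $x_{i+1}$, go through $j=1,\dots,i$ and delete the points of $x_j$
in conflict with $c$. If this is about to delete the current value of $x_j$,
first try to repair with each point of $x_j$ compatible with $c$. If all these
repairs fail, no solution on $x_1,\dots,x_{i+1}$ contains $c$. If we reach the
end, we can add $c$ to the current solution.
\end{proof}

\section{Reduction}

A \emph{triple} is a set of three points of one variable. For a pattern $P$,
let $P^{+r}$ be obtained by adding $r$ variables, each with three distinct
points that are compatible with all points of all other variables. We reduce
$\cspneg{P^{+r}}$ to $\cspneg{P}$.

Let $P$ have $p$ points, let $r\ge1$, and fix an input in $\cspneg{P^{+r}}$.
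Put $\lambda=2^{10}n$. Below, $I$ is any sub-instance of the input.

\begin{definition}
A \emph{target} of $I$ consists of the image $O$ of an occurrence of $P$ and a
set $F$ of triples, on distinct variables not used by $O$. Each point of each
triple must be compatible with all points of $O$ and of the other triples.
The \emph{weight} of the target is $\lambda^{|F|}$, and $\Phi(I)$ is the total
weight of all targets.
\end{definition}

Since $|F|<r$, we have $\Phi(I)=n^{O(p+r)}$, and the targets can be listed
within that time. Also, $\Phi(I)=0$ exactly when $P$ does not occur in $I$.

Assume $\Phi(I)>0$, and let $\mu$ be weight divided by $\Phi(I)$. A target
\emph{survives} a point $a$ if it does not use $\var(a)$ and all its points are
compatible with $a$. Let $S(\sigma)$ be the set of targets that survive every
point of $\sigma$. For consistent $\sigma$ these are the targets of $I|\sigma$,
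so $\Phi(I|\sigma)=\mu(S(\sigma))\,\Phi(I)$.

Let $E_x$ be the set of targets that survive at least three points of the
variable $x$. Adding three such points to a target gives a target $\lambda$
times as heavy, and this map is injective. Hence
\begin{equation}\label{eq:exc}
\mu(E_x)\le 1/\lambda .
\end{equation}
Call $a$ \emph{light} if $\mu(S(a))>3/4$, and \emph{heavy} otherwise.
By~\eqref{eq:exc}, a variable has at most two light points. If it has two, we
denote them by $a$ and $\bar a$.

To \emph{branch on $x$ under $\pi$} is to output the sets $\pi\cup\{h\}$ for
all heavy points $h$ of $x$. The \emph{cost} of this operation is
\[
\sum_h\mu\bigl(S(\pi\cup\{h\})\setminus E_x\bigr)^{24}.
\]
A target outside $E_x$ is counted for at most two points $h$. So the cost is at
most $2(3/4)^{23}<2^{-8}$. If $x$ has two light points, a target outside $E_x$
which survives $h$ cannot survive both of them. The cost is then also at most
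\begin{equation}\label{eq:load}
2\Bigl(\mu\bigl(S(\pi)\setminus S(a)\bigr)+
\mu\bigl(S(\pi)\setminus S(\bar a)\bigr)\Bigr)^{24}.
\end{equation}

A \emph{chain} from $a_1$ to $a_m$ is a sequence $a_1,\dots,a_m$ of distinct
light points, on variables with two light points, such that
$a_j\not\sim\bar a_{j+1}$ for all $j<m$. In other words, it is a path of
implications in the 2SAT instance formed by the light points. A solution
containing $a_1$ and $\bar a_m$ must use a heavy point somewhere along the
chain. The next lemma locates one cheaply.

\begin{lemma}\label{lem:chain}
Given a chain from $a_1$ to $a_m$, we can branch at most once per position, at
total cost below $2^{-6}$, so that every solution containing $a_1$ and
$\bar a_m$ contains an output set. The time taken is polynomial in $n$ and
$\Phi(I)$.
\end{lemma}

\begin{proof}
We may assume $m\ge2$. A \emph{cell} is an open interval $(i,k)$ of positions
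together with a set $\pi\supseteq\{a_i,\bar a_k\}$. We start with the cell
$(1,m)$ and $\pi=\{a_1,\bar a_m\}$. To \emph{probe} a position $j$ of a cell,
branch on $\var(a_j)$ under $\pi$ and replace the cell by two others:
\begin{itemize}
\item the left cell $(i,j)$, with the set $\pi\cup\{\bar a_j\}$;
\item the right cell $(j,k)$, with the set $\pi\cup\{a_j\}$.
\end{itemize}
A solution containing $\pi$ contains an output set or the set of one of the new
cells. No solution contains the set of a cell with an empty interval. So probing
all positions, in any order, gives the required covering. It remains to choose
the order.

The \emph{first load} of a position $j$ in its cell is
$\mu(S(\pi)\setminus S(a_j))$, and its \emph{second load} is
$\mu(S(\pi)\setminus S(\bar a_j))$. Loads start below $1/4$ and never increase.

Given $\varepsilon>0$, process a cell as follows. While some position has first
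load at least $\varepsilon$, probe the leftmost such position and continue in
the right cell. Each step lowers $\mu(S(\pi))$ by at least $\varepsilon$. We
therefore obtain at most $1+1/\varepsilon$ cells, in all of which every first
load is below $\varepsilon$. In each of these cells do the same for second
loads, probing the rightmost position and continuing in the left cell. The
original cell has now become at most $(1+1/\varepsilon)^2$ cells, and all their
loads are below $\varepsilon$.

Put $\varepsilon_0=1/4$ and $\varepsilon_t=\varepsilon_{t-1}^2$. In round
$t\ge1$, process every cell with $\varepsilon=\varepsilon_t$. After that round
the number of cells is at most
\[
\prod_{i=1}^{t}\bigl(1+\varepsilon_i^{-1}\bigr)^2
=\Bigl(\frac{\varepsilon_t^{-2}-1}{15}\Bigr)^2<\varepsilon_{t-1}^{-8}.
\]
Each probe adds one cell, so this also bounds the number of probes in the
round. By~\eqref{eq:load}, each of them costs at most
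$2(2\varepsilon_{t-1})^{24}$. The total cost is at most
$2^{25}\sum_{t\ge0}\varepsilon_t^{16}<2^{-6}$. Once
$\varepsilon_t\le1/\Phi(I)$ all loads are zero, and we probe the remaining
positions at no cost.
\end{proof}

\begin{lemma}\label{lem:branch}
If $\Phi(I)>0$, then in time $n^{O(p+r)}$ we can find either a solution of $I$
or a list of at most $8n$ consistent sets such that every solution contains one
of them and
\[
\sum_\sigma\Phi(I|\sigma)^{24}\le\tfrac12\,\Phi(I)^{24}.
\]
\end{lemma}

\begin{proof}
Look for a solution among the light points by 2SAT, and suppose that there is
none. Call a light point $a$ \emph{forced} if $\bar a$ conflicts with the only
light point of some variable. We claim that one of the following holds.
\begin{enumerate}
\item[(a)] Some variable has no light point.
\item[(b)] Two variables each have one light point, and these points conflict.
\item[(c)] There is a chain from $a$ to $\bar b$, where $a$ and $b$ are forced.
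\item[(d)] There are chains from some $a$ to $\bar a$ and from $\bar a$ to $a$.
\end{enumerate}
If (d) fails, the variables with two light points have a consistent light
assignment~\cite{apt}. If (c) fails, the set of points reached by chains from
forced points contains no pair $a,\bar a$. Overwriting the assignment by this
set keeps it consistent. If (a) and (b) also fail, the remaining light points
complete it to a solution. This proves the claim.

In cases (a) and (b), branch under $\emptyset$ on the variables involved. In
case (c), do so on the variables of $a$ and $b$ and on the two variables that
force them. A solution with no heavy point on these variables contains $a$ and
$b$, so we finish by applying Lemma~\ref{lem:chain}. In case (d), branch under
$\emptyset$ on $\var(a)$ and apply Lemma~\ref{lem:chain} to both chains. Finally,
discard inconsistent sets.

A chain meets each variable at most twice, so there are at most $8n$ output
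sets. The total cost is less than $4\cdot2^{-8}+2\cdot2^{-6}=3/64$. By
\eqref{eq:exc} and the mean value theorem, $\mu(S(\sigma))^{24}$ exceeds the
contribution of $\sigma$ to the cost by at most $24/\lambda$. Therefore
$\sum_\sigma\mu(S(\sigma))^{24}\le3/64+192n/\lambda<1/2$.
\end{proof}

\begin{theorem}\label{thm:elim}
Let $P$ be a pattern with $p$ points and let $r\ge1$. An instance of
$\cspneg{P^{+r}}$ can be solved in time $n^{O(p+r)}$, given an oracle for its
sub-instances in $\cspneg{P}$. If $P$ is empty, no oracle is needed.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:branch} recursively, and call the oracle when $\Phi=0$.
By induction, the recursion tree of $I$ has at most $2\Phi(I)^{24}$ nodes with
$\Phi>0$. Each has at most $8n$ children. If $P$ is empty, then $\Phi$ is never
zero.
\end{proof}

\begin{corollary}\label{cor:free}
Let $v$ be a free variable of a pattern $P$. If the graph of disequalities on
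the domain of $v$ is 3-colourable, then $P$ is tractable if and only if $P-v$
is. Otherwise $P$ is intractable.
\end{corollary}

\begin{proof}
In the first case
$\cspneg{P-v}\subseteq\cspneg{P}\subseteq\cspneg{(P-v)^{+1}}$.
In the second, $P$ occurs in no instance with domains of size at most three.
\end{proof}

\begin{corollary}\label{cor:triples}
Instances with no $r$ mutually compatible triples on distinct variables can be
solved in time $n^{O(r)}$. Under the Exponential Time Hypothesis they cannot be
solved in time $f(r)\,n^{o(r)}$ for a computable $f$, even with domains of size
at most three.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:elim} with $P$ empty. For the lower bound,
finding a clique with one vertex in each of $k$ colour classes has no
$f(k)\,n^{o(k)}$ algorithm under the hypothesis~\cite{chkx}. Number each class
$1,\dots,m$. For vertex $j$ of a class, create a variable whose points are the
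non-empty intervals among $[1,j-1]$, $\{j\}$ and $[j+1,m]$. Call $\{j\}$ its
middle point. Within a class, disjoint intervals conflict. Between classes, the
middle points of non-adjacent vertices conflict.

Pairwise intersecting intervals share an element. So a solution uses exactly
one middle point in each class, and solutions correspond to cliques. Any two
variables of one class have a conflict, so there are no $k+1$ mutually
compatible triples.
\end{proof}

In particular, if a class is closed under sub-instances and omits even one
conflict-free instance with three-element domains, then it is tractable.

\section{Two-variable subproblems}

All our hardness results use two families of instances. Both have domains of
size at most three.

The family $\mathcal A$ encodes 3SAT. There is a Boolean variable for each
proposition and a variable with domain $\{1,2,3\}$ for each clause. The $j$th
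literal of each clause has an auxiliary variable with points \emph{on} and
\emph{off}. The point \emph{off} conflicts with value $j$ of the clause, and
\emph{on} conflicts with the value that makes the literal false.

The family $\mathcal B$ encodes positive 1-in-3 SAT, which is
NP-complete~\cite{schaefer}. There is a Boolean variable for each proposition.
Each clause has variables $c,c_1,c_2,c_3$ with domain $\{1,2,3\}$ and constraints
$c=c_j$. One further constraint for each $j$ says that the $j$th proposition of
the clause is true exactly when $c_j=j$.

A subproblem is therefore intractable, already on domains of size three, unless
it occurs both in a member of $\mathcal A$ and in a member of $\mathcal B$.
Call it a \emph{candidate} if it does.

\begin{lemma}\label{lem:cand}
In a candidate, every domain has at most three points. Every non-trivial
constraint has exactly one conflict, and one of its two variables has only one
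point.
\end{lemma}

\begin{proof}
The first two statements hold in $\mathcal A$. Suppose that a constraint with
one conflict has at least two points on each side. Then each side has a point
compatible with two points of the other side. But every non-trivial constraint
in $\mathcal B$ is the graph of a function.
\end{proof}

Let $H_1$ be the subproblem with domains $\{b\}$ and $\{e,f,g\}$ whose only
conflict is $be$. By Lemma~\ref{lem:cand}, a candidate core on two variables
occurs in $H_1$. In an instance of $\cspneg{H_1}$, each point is compatible with
none, one or all of the points of each other variable. These are the
zero-one-all instances, which are solvable in polynomial time~\cite{zoa}.

We also obtain a dichotomy with no limit on the number of variables.

\begin{corollary}
An arc-consistent subproblem is tractable if it has no conflict and all its
domains have at most three points. Otherwise it is intractable.
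\end{corollary}

\begin{proof}
By arc consistency, both variables of a conflict have at least two points.
Apply Lemma~\ref{lem:cand} and Corollary~\ref{cor:triples}.
\end{proof}

\section{Three-variable subproblems}

The four maximal cores are as follows. All pairs not listed as conflicts are
compatible.
\begin{center}
\begin{tabular}{lll}
 & domains & conflicts\\ \hline
$H_1$ & $\{b\},\ \{e,f,g\}$ & $be$\\
$H_2$ & $\{b\},\ \{e,f\},\ \{c\}$ & $be,\ cf$\\
$H_3$ & $\{b\},\ \{e,f\},\ \{c\}$ & $be,\ ce$\\
$H_4$ & $\{b,b'\},\ \{e\},\ \{c,c'\}$ & $be,\ ce$
\end{tabular}
\end{center}
The subproblem $H_2$ is the broken triangle. Both $H_3$ and $H_4$ contain the
triangle $b,e,c$ excluded by the joint-winner property. Moreover, $H_3$ contains
the pattern $T_1$ of~\cite{ce}, so $\cspneg{H_3}$ extends that class too.

\begin{theorem}\label{thm:main}
Let $H$ be a subproblem whose core has at most three variables.
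\begin{enumerate}
\item If $H$ has a domain with more than three points, or its core occurs in
none of $H_1,\dots,H_4$, then $\cspneg{H}$ is NP-complete, even on domains of
size at most three.
\item Otherwise $\cspneg{H}$ is solvable in polynomial time for every fixed
bound on domain size. If the core occurs in $H_1$, $H_2$ or $H_3$, no such bound
is needed.
\end{enumerate}
\end{theorem}

Thus the bound is used for just two cores, namely $H_4$ and $H_4-c'$.

\paragraph{Proof of hardness.}
Let $H$ be a candidate. We must show that its core occurs in some $H_i$. The
previous section covers cores with fewer than three variables. The non-trivial
constraints of $\mathcal A$ form no triangle. So a core on three variables has
a central variable and two outer variables, with no conflict between the outer
ones.

Suppose that the centre has one point. This point lies in two conflicts. In
$\mathcal A$, such a point conflicts only with auxiliary variables, which have
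two points. Hence the core occurs in $H_4$.

Otherwise both outer variables have one point, by Lemma~\ref{lem:cand}. If the
centre has two points, the core is $H_2$ or $H_3$. If it has three, then each
outer point is compatible with exactly two of them. This is impossible in
$\mathcal B$, where a ternary variable has at most one neighbour containing such
a point. This proves part~1.

\medskip
For part~2, the subproblem $H$ occurs in $H_i^{+r}$ for some $i$ and $r$. The
oracle in Theorem~\ref{thm:elim} is called only on sub-instances, so any bound
on domain size is preserved. It is therefore enough to solve $\cspneg{H_i}$.
We have already dealt with $H_1$. An instance of $\cspneg{H_2}$ has the
broken-triangle property for every variable order, and so is solvable in
polynomial time~\cite{btp}. For $H_3$ and $H_4$ we solve the repair problem
$(J,s,p_0)$ and use Lemma~\ref{lem:repair}. Put $x_0=\var(p_0)$.

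\paragraph{Proof of tractability of $H_3$.}
The absence of $H_3$ means:
\begin{itemize}
\item[($*$)] if a consistent set $w$ covers $\var(p)$, then $p$ conflicts with
at most one point of $w$.
\end{itemize}
In particular a new point kicks at most one variable. Also, a consistent set
covering $y$ has at most one point that kicks $y$; to see this, apply ($*$) to
$s(y)$.

We may assume $K(p_0)=\{x_1\}$, since otherwise $\{p_0\}$ is a flip. Delete
$x_0$ and all new points in conflict with $p_0$. Kicks and flips now refer to
this smaller instance, in which we need a flip covering $x_1$. Suppose that one
exists, and take one of minimum size. By the observations above, it is a
sequence $p_1,\dots,p_m$ on distinct variables $x_1,\dots,x_m$, where $p_i$ kicks
$x_{i+1}$ and $p_m$ kicks nothing.

Let $q$ be a new point, and let $p$ be a new point or $p_0$. A \emph{witness}
for $(p,q)$ is a flip that covers $K(q)$, avoids $\var(p)$ and $\var(q)$, and is
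compatible with $q$. The algorithm stores, for each pair, the smallest witness
found so far. It begins by offering the empty flip to all pairs. In each of $n$
rounds, for each stored witness $B$ of a pair $(p,q)$, it offers the flip
$B\cup\{q\}$ to all pairs. It stops on seeing a flip that covers $x_1$.

We show by downward induction on $i$ that the algorithm finds a witness $B$ for
$(p_{i-1},p_i)$ with $|B|\le m-i$. The empty flip serves for $i=m$. For $i=1$,
the flip $B\cup\{p_1\}$ is the required output.

Let $B$ be such a witness, with $i\ge2$. Put $w=s[B]$ and
$t=s[\{p_1,\dots,p_{i-1}\}]$. On the variables other than $x_i$, both sets are
consistent. Let $Z$ be the set reachable from $x_1$ in $D(t,w)$ on these
variables, and let $u$ be the result of switching $Z$. By ($*$), all out-degrees
are at most one, so $Z$ has at most one sink. The variable $x_{i-1}$ is a sink,
because $p_{i-1}$ already conflicts with $w(x_i)=s(x_i)$.

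If $x_{i-1}\notin Z$, no point of $u$ kicks $x_i$. Then $u\cup\{s(x_i)\}$ gives
a flip covering $x_1$ with fewer than $m$ points, a contradiction. So
$x_{i-1}\in Z$. If $i<m$, then $x_{i+1}$ is also a sink: $p_i$ kicks it, so no
point of $B$ does. Hence $x_{i+1}\notin Z$.

It follows that $u\cup\{p_i\}$ is a solution. Its flip covers $x_1$ and uses only
$x_1,\dots,x_i$ and the variables of $B$. By minimality, $B$ avoids
$x_1,\dots,x_i$. Since $p_{i-1}$ conflicts with $w(x_i)$, it is compatible with
$B$ by ($*$). So $B\cup\{p_i\}$ is a witness for $(p_{i-2},p_{i-1})$, which
completes the induction.

\paragraph{Proof of tractability of $H_4$ on bounded domains.}
We use induction on the bound $d$; the case $d=1$ is trivial. By the
\emph{smaller solver} we mean the algorithm for $d-1$. It applies, in
particular, to any sub-instance consisting of new points.

A \emph{fork} is a pair of points of one variable. A point of another variable
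\emph{splits} it if it is compatible with exactly one of the two. Two forks on
different variables are \emph{independent} if there is no conflict between them.
The absence of $H_4$ says that \emph{no point splits two independent forks}.

The fork of a new point $p$ is $\{p,s(\var(p))\}$. Within a consistent set of
new points, write $p\to q$ if $p$ kicks $\var(q)$. Call $p$ and $q$
\emph{adjacent} if $p\to q$ or $q\to p$. Non-adjacent points have independent
forks. This gives two rules:
\begin{itemize}
\item[(O)] if a point compatible with $p$ and $q$ kicks both their variables,
then $p$ and $q$ are adjacent;
\item[(I)] if $p$ and $q$ kick the same variable, then they are adjacent.
\end{itemize}
The digraph is therefore locally semicomplete in the sense of
Bang-Jensen~\cite{bj}. We prove the properties that we need. A set is
\emph{semicomplete} if its points are pairwise adjacent.

\begin{lemma}\label{lem:prop}
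Let $A$ be a consistent set of new points, all of which reach $q\in A$ within
$A$. Let $c,c'$ be points of one variable outside $\var(A)$, neither of which
kicks a variable of $A$. If $c$ is compatible with all of $A$ and $c'\sim q$,
then $c'$ is compatible with all of $A$.
\end{lemma}

\begin{proof}
Otherwise $A$ has an arc $g\to g'$ with $c'\not\sim g$ and $c'\sim g'$. Then $g$
splits $\{c,c'\}$ and the fork of $g'$, and these forks are independent.
\end{proof}

\begin{lemma}\label{lem:layers}
Let $T$ be a consistent set of new points, all reachable from a semicomplete
subset $L_1$ which no arc enters. Let $L_i$ be the set of points at distance
$i-1$ from $L_1$. Then no arc leads to an earlier layer. Each non-empty $L_i$
has a point $q_i$ which all of $L_i$ reaches in at most two steps within $L_i$,
and which has an arc to every point of $L_{i+1}$.
\end{lemma}

\begin{proof}
Suppose that $z\to u$ with $z\in L_j$, $u\in L_i$ and $i<j$, and take $i$
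minimal. Then $i\ge2$. By (I), $z$ is adjacent to an in-neighbour
$u'\in L_{i-1}$ of $u$. But $u'\to z$ contradicts $i<j$, and $z\to u'$
contradicts minimality.

Assume inductively that $L_i$ is semicomplete, and choose $q_i$ of maximum
in-degree within it. A point that did not reach $q_i$ in two steps would have
larger in-degree. If $u\to u'$ in $L_i$ and $u\to a\in L_{i+1}$, then $u'\to a$
by (O). Hence $q_i$ has an arc to all of $L_{i+1}$, which is semicomplete by (O).
\end{proof}

For a solution $t$ and a point $e$, let $\Gamma_t(e)$ be the set of variables
$y\ne\var(e)$ with $t(y)\not\sim e$.

\begin{lemma}\label{lem:traces}
For each point $e$ we can compute in polynomial time a list containing
$\Gamma_t(e)$ for every solution $t$.
\end{lemma}

\begin{proof}
Only the variables $y_1,\dots,y_k$ having a fork split by $e$ are in doubt.
Let $\mathcal F_j$ be the family of sets $\Gamma_t(e)$, where $t$ ranges over
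consistent sets on $y_1,\dots,y_j$. Membership in $\mathcal F_j$ can be tested
by the smaller solver. So $\mathcal F_{j+1}$ can be computed from
$\mathcal F_j$ with $2|\mathcal F_j|$ calls. By the Sauer--Shelah
lemma~\cite{sauer}, it suffices to bound, in terms of $d$, the size of a set
shattered by $\mathcal F_j$.

Order a shattered set, and number each domain from $1$ to at most $d$. For
members $x<z$, choose $t_{xz}$ whose trace on the shattered set is $\{x,z\}$.
Colour $x<y<z$ by the numbers of $t_{xz}(x),t_{xz}(y),t_{xz}(z)$. If the set is
large enough, Ramsey's theorem gives five members $v_1<\dots<v_5$ whose triples
all have one colour $(\beta,\alpha,\gamma)$. On $(v_2,v_4)$, the sets
$t_{v_2v_4}$, $t_{v_2v_5}$, $t_{v_1v_4}$ and $t_{v_1v_5}$ take the values
$(\beta,\gamma)$, $(\beta,\alpha)$, $(\alpha,\gamma)$ and $(\alpha,\alpha)$.
These form two independent forks split by $e$, a contradiction.
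\end{proof}

The next lemma handles flips that never return to their starting variables.

\begin{lemma}\label{lem:dp}
Let $J'$ be a sub-instance of $J$ on which $s$ is still a solution, and take
kicks and flips in $J'$. Let $c$ be a point of $J$, on a variable outside $J'$,
which is compatible with all new points of $J'$. Suppose that no new point on a
variable outside $K(c)$ kicks a variable of $K(c)$. Then we can find in
polynomial time a flip covering $K(c)$, if one exists.
\end{lemma}

\begin{proof}
Let $T$ be such a flip of minimum size. Its points on $K(c)$ form a semicomplete
set $L_1$ by (O), and all of $T$ is reachable from $L_1$. Let $L_1,\dots,L_m$ and
$q_1,\dots,q_m$ be given by Lemma~\ref{lem:layers}. Put $q_0=c$ and
$V_i=\var(L_i)$, with $V_0$ and all $V_i$ for $i>m$ empty. Then $V_1=K(c)$ and
$V_{i+1}=K(q_i)\setminus K(q_{i-1})$. So all the $V_i$ belong to a known family
$\mathcal D$ of $O(n^2)$ sets.

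A \emph{key} is a tuple $(U,q,M)$ with $U,M\in\mathcal D$, where $q$ is $c$ or a
new point on $U$. Put $Q=K(q)\setminus U$. A \emph{witness} for the key is a flip
which covers $Q$, avoids $U$, is compatible with $q$, and whose points on $Q$
kick only variables of $Q\cup M$.

The algorithm stores the smallest witness found for each key, starting from the
empty flip. In each of $n$ rounds, it considers each stored flip $B$ and each key
whose set $Q$ is avoided by $B$. It tries to extend $B$ to a witness by adding
points on $Q$. For fixed $B$ this only restricts the domains on $Q$, so the
smaller solver applies.

Let $\kappa_i=(V_i,q_i,V_{i+2})$. We show by downward induction that the
algorithm finds a witness $B$ for $\kappa_i$ with
$|B|\le|L_{i+1}|+\dots+|L_m|$. The empty flip serves for $i=m$, and the case
$i=0$ proves the lemma. Let $B$ be such a witness with $i\ge1$, and put
$A=L_1\cup\dots\cup L_i$ and $Q=V_{i+1}$. Every point of $A$ reaches $q_i$ within
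$A$. It is enough to prove that \emph{$B$ avoids $\var(A)$ and is compatible with
$A$}, since $B\cup L_i$ is then a witness for $\kappa_{i-1}$. We first make three
observations.
\begin{enumerate}
\item[(i)] No point of $B$ outside $Q$ kicks a variable of $Q$. Such a point
would be adjacent to $q_i$ by (I). But it does not kick $V_i$, and $q_i$ kicks
only $V_i\cup Q$.
\item[(ii)] For $y\in Q$, the point $B(y)$ is compatible with $A$. This is
Lemma~\ref{lem:prop} for the points $T(y)$ and $B(y)$.
\item[(iii)] For $y\in\var(B)\setminus Q$, the point $B(y)$ is compatible with
$L_i$. This is Lemma~\ref{lem:prop} for $L_i$ and the points $s(y)$ and $B(y)$.
\end{enumerate}

On the variables outside $Q$, both $t=s[A]$ and $w=s[B]$ are consistent. Form
$D(t,w)$ on these variables, and add a root $c$ with an arc to each $y$ such that
$c\not\sim w(y)$. Let $Z$ be the set of variables reachable from the root, and
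let $u$ be the result of switching $Z$. All points of $u$ on $V_1$ are new.

Any two out-neighbours of a vertex of this digraph are adjacent, since otherwise
a point splits two independent forks. Consequently, no vertex reaches two
disjoint closed sets. Indeed, take a counterexample with two paths of minimum
total length. Both paths have positive length, and their second vertices are
equal or adjacent. One of these vertices gives a shorter counterexample.

If $Z$ missed $V_i$, then by (i) no point of $u$ would kick $Q$. Adding the
points of $s$ on $Q$ would give a flip covering $V_1$ with at most
$|A|-|V_i|+|B|<|T|$ points. So $Z$ meets $V_i$, which is closed by (iii).

For $y\in Q$, consider $M_y=K(B(y))\setminus Q$. It lies in $V_{i+2}$, so $t=s$
on it. It is also closed. Indeed, if $v\to v'$ with $v\in M_y$, then $B(v')$ and
$B(y)$ both kick $v$; by (I) and (i), $B(y)$ kicks $v'$. Hence $Z$ misses every
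$M_y$.

Together with (ii), this shows that adding the points of $B$ on $Q$ to $u$ gives
a solution. Its flip covers $V_1$ and lies within $\var(A)\cup\var(B)$. Since
$|A|+|B|\le|T|$, minimality implies that $B$ avoids $\var(A)$. In particular no
point of $B$ kicks $\var(A)$. For $y\in\var(B)\setminus Q$,
Lemma~\ref{lem:prop} for $s(y)$ and $B(y)$ now shows that $B(y)$ is compatible
with $A$. With (ii), this completes the induction.
\end{proof}

We can now solve the repair problem. Suppose that $T$ is a minimal flip
containing $p_0$, and put $t=s[T]$. Every point of $T$ is reachable from $p_0$.
The algorithm will try all choices of a bounded number of points, and of sets
from the lists of Lemma~\ref{lem:traces}, and check each resulting flip. We
describe a choice that succeeds. Note that if $\var(T)$ is known, the smaller
solver finds a flip containing $p_0$ on those variables.

Let $X$ and $O$ be the sets of in-neighbours and out-neighbours of $p_0$, and put
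$L=\{p_0\}\cup X\cup O$. Then
\[
\var(L)=\{x_0\}\cup\Gamma_t(s(x_0))\cup K(p_0)
\]
can be guessed, so we may assume $T\ne L$. By (O), no arc leads from $X$ out of
$L$. By (I), no arc leads from outside $L$ into $O$. So Lemma~\ref{lem:layers}
applies to $T\setminus(X\cup\{p_0\})$ with $L_1=O\setminus X$. Guess $q=q_1$ and
put $Q=K(q)\setminus\var(L)=\var(L_2)$. Points of $L$ kick only
$\var(L)\cup Q$, and they all reach $q$ within $L$ in at most two steps.

Let $R$ be the set of points outside $L$ with an arc into $L$. All these arcs end
in $X$. If $R\ne\emptyset$, choose $z\in X$ which reaches all of $X$ within $X$;
this is possible because $X$ is semicomplete by (I). Applying (I) backwards along
these paths shows that every point of $R$ has an arc to $z$. So $R$ is
semicomplete, and we can guess a point $q'\in R$ which all of $R$ reaches within
$R$. By (O), every out-neighbour of $R$ outside $L$ also has an arc to $z$, and
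so belongs to $R$.

If $R$ meets $L_2$, it therefore contains $q_2$ and all later layers. Then
$\var(T)=\var(L)\cup Q\cup\Gamma_t(s(\var(z)))$ can be guessed, and we are done.

Assume that $R$ misses $L_2$. Guess $U=\var(L)\cap\Gamma_t(s(\var(q)))$. Use the
smaller solver to find a consistent set $Y$ of new points on $\var(L)\cup Q$,
with the following properties. Here $Y_L$ is the part of $Y$ on $\var(L)$.
\begin{itemize}
\item $Y_L$ contains $p_0$ and $q$, and is compatible with $q'$ if
$R\ne\emptyset$.
\item Points of $Y_L$ kick only $\var(L)\cup Q$. Points of $Y$ on $Q$ kick
nothing in $\var(L)$.
\item Points of $Y$ on $U$ kick $\var(q)$. Every other point of
$Y_L\setminus\{q\}$ kicks a variable of $U$.
\end{itemize}
These conditions are unary, and $L\cup L_2$ satisfies them. The last one ensures
that all of $Y_L$ reaches $q$ within $Y_L$.

We claim that $Y_L$ is compatible with $T\setminus L$. For $y\in\var(L)$,
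Lemma~\ref{lem:prop} with the set $R$ and the points $T(y),Y(y)$ shows that $Y(y)$
is compatible with $R$. Now let $g\in T\setminus(L\cup R)$ and $y=\var(g)$. Apply
the same lemma with the set $Y_L$ and $c'=g$, taking $c=Y(y)$ if $y\in Q$ and
$c=s(y)$ otherwise. This proves the claim.

Finally, form $J'$ by deleting the variables of $L$, the new points in conflict
with $Y_L$, and the new points outside $Q$ that kick $Q$. By the claim and
Lemma~\ref{lem:layers}, $T\setminus L$ is a flip of $J'$ covering $Q$.
Lemma~\ref{lem:dp}, with $c=q$, finds such a flip $B$. Then $Y_L\cup B$ is a flip
of $J$ containing $p_0$.

For fixed $d$ we have made polynomially many calls to the smaller solver. This
completes the induction on $d$ and the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}

On domains of bounded size, the tractable classes defined by one forbidden
subproblem with a core of at most three variables are exactly those derived from
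$H_1,\dots,H_4$, unless $\mathrm P=\mathrm{NP}$. We have not determined the
complexity of excluding $H_4$ or $H_4-c'$ on unbounded domains; the exponent of
our algorithm grows with $d$. The other natural next step is to treat larger
cores. By Corollary~\ref{cor:free}, that work can ignore free variables
altogether.

\end{document}
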